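\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assmp}{\bf Assumption}
\newtheorem{pro}{\bf Problem}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{Example}{\bf Example}
\newenvironment{Prf}{\noindent\emph{Proof:}}{\hfill$\Box$\par}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Reduction of Output Feedback to State Feedback for Unknown Observable Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Huang recently reduced dynamic output feedback design for an unknown observable discrete-time linear system to state feedback design for an ancillary system with a known input matrix. This paper gives a shorter, self-contained proof of their result. Under state feedback, the plant and its parameterized observer form a matrix that is block triangular in two coordinate systems. Comparing the diagonal blocks settles stabilization and, with a nilpotent observer, deadbeat control in one step. Neither controllability nor a rank condition on the state parameterization is used. For a stabilizable plant with positive definite output and input weights, the correspondence between the two linear-quadratic regulator (LQR) problems then follows from the equality of their costs. We also give short proofs of the accompanying data informativity tests and convex designs. As in the original work, these assume noise-free data in which the observer transient is absent.
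\end{abstract}

\section{Introduction}

Data-driven control seeks a controller for a plant that is known only through measurements. An indirect method estimates a model first, while a direct method expresses the controller in terms of the data. For discrete-time linear systems with measured state, \cite{DePersis} obtained direct designs based on linear matrix inequalities (LMIs) from the fundamental lemma of \cite{Willems05}. The informativity framework of \cite{Waarde} then identified exactly which data sets allow stabilization, deadbeat control and LQR design.

When only the input and output are measured, a common remedy is to replace the state by a bank of filtered signals. The idea comes from adaptive observers \cite{Kreisselmeier} and was used for learning control in \cite{Rizvi}. In continuous time, \cite{LLH} regarded the filter bank as an ancillary system whose input matrix is known. Lin and Huang \cite{LH} developed the discrete-time theory. Their main result says that, for an observable plant, stabilization, deadbeat control and LQR by output feedback reduce to state feedback problems for the ancillary system \cite[Lemma 3 and Theorems 11, 12, 15]{LH}.

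Two kinds of proof are available for such reductions. The proof in \cite{LH} estimates the trajectories of two cascades, transfers a rank test through the parameterization matrix $M$, and triangularizes the closed loop. It then repeats the trajectory and rank arguments for deadbeat control. The second kind, given in continuous time, uses $M$ as part of a change of coordinates and therefore needs $M$ to have full row rank. In \cite{Bosso}, on which \cite{Li} builds, this rank is derived from controllability of the plant. In \cite{Chen} it is secured by changing the filter. Under the hypotheses of \cite{LH}, however, $M$ can be rank deficient.

This paper proves the results of \cite{LH} under their original hypotheses and with fewer steps. The results are due to Lin and Huang. Our contributions concern the proofs and are as follows.
\begin{itemize}
\item[1)] For an observable plant, one similarity transformation gives the identity
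\[
\chi_{A_\zeta+B_\zeta KM}=\Lambda^{m+p-1}\chi_{A+BK}
\]
for every gain $K$. Here $(A_\zeta,B_\zeta)$ is the ancillary system, $\Lambda$ is the observer polynomial, and $m$ and $p$ are the numbers of inputs and outputs. The same transformation describes the output feedback loop. Stabilization (for stable $\Lambda$) and deadbeat control (for $\Lambda=z^n$) then share a proof of a few lines, with no trajectory estimates and no discussion of the rank of $M$.
\item[2)] For a stabilizable and observable plant with positive definite output and input weights, we obtain the LQR correspondence by comparing costs. No Riccati equation is manipulated.
\item[3)] For noise-free data and a known input matrix, the necessary rank condition follows from a bound on the trace of a stable matrix. The data-based designs then follow by substitution. Their input-output versions require the observer transient to vanish on the samples, and their rank condition is restrictive for multi-output plants (Remark \ref{rem:data}).
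\end{itemize}

Section \ref{s2} recalls the classical facts that we use and formulates the problems. Sections \ref{s3} and \ref{s4} treat stabilization and LQR from input and state data. Section \ref{s5} proves the reduction and applies it to input and output data; its first three subsections do not depend on Sections \ref{s3} and \ref{s4}. Section \ref{s6} concludes.

\textbf{Notation.} We write $\chi_A(z)=\det(zI-A)$, and $\mathbb D$ is the open unit disc. The symbol $\Omega$ stands for either $\mathbb D$ or $\{0\}$. A square matrix is \emph{$\Omega$-stable} if all its eigenvalues lie in $\Omega$, which means stable in the first case and nilpotent in the second. A pair $(A,B)$ is \emph{$\Omega$-stabilizable} if $A+BK$ is $\Omega$-stable for some real $K$. A right inverse of $X$ is denoted by $X^\dagger$. The relations $\succ$ and $\succeq$ apply to symmetric matrices only.

\section{Preliminaries and Problem Formulation}\label{s2}

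\subsection{Classical Results}

Consider the system
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. For $Q\succeq0$ and $R\succ0$, the cost of an input sequence $u$ from the initial state $x_0$ is
\[
J(x_0,u)=\sum_{t=0}^\infty \left(x^T(t)Qx(t)+u^T(t)Ru(t)\right).
\]
As in \cite{Waarde,LH}, an optimal gain is required to be stabilizing. Precisely, $K$ is \emph{optimal} if $A+BK$ is stable and, for every $x_0$, the law $u=Kx$ minimizes $J$ among the inputs for which $x(t)\to0$.

We use two textbook theorems.

\begin{thm}[Pole placement \cite{Hautus,Sontag}]\label{t:pbh}
The pair $(A,B)$ is $\Omega$-stabilizable if and only if $\lambda\in\Omega$ whenever a nonzero complex row vector $w$ satisfies $wA=\lambda w$ and $wB=0$. If $(A,C)$ is observable, every real monic polynomial of degree $n$ equals $\chi_{A-LC}$ for some real $L$.
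\end{thm}

\begin{thm}[LQR \cite{Kucera,Lancaster}]\label{t:lq}
Let $(A,B)$ be stabilizable and $(A,\sqrt Q)$ detectable. Then the Riccati equation
\begin{equation}\label{dare}
P=A^TPA+Q-A^TPB(R+B^TPB)^{-1}B^TPA
\end{equation}
has exactly one solution $P^*\succeq0$, and the gain
\[
K^*=-(R+B^TP^*B)^{-1}B^TP^*A
\]
makes $A+BK^*$ stable. The minimum of $J(x_0,\cdot)$ over all inputs is $x_0^TP^*x_0$, and it is attained only by $u=K^*x$. If $(A,\sqrt Q)$ is observable, then $P^*\succ0$.
\end{thm}

We also use Lyapunov's criterion: $A$ is stable if and only if $P-APA^T\succ0$ for some $P\succ0$.

\subsection{Problem Formulation}

Let $(A_s,B_s)$ be the true system, with $A_s$ unknown and $B_s$ known. Arrange $N$ samples of $x(t)$, $x(t+1)$ and $u(t)$, from one or several experiments, as the columns of $X_-$, $X_+$ and $U_-$. Then
\begin{equation}\label{data}
X_+=A_sX_-+B_sU_-.
\end{equation}
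The state matrices consistent with the data form the set
\[
\Sigma=\{A\mid X_+=AX_-+B_sU_-\}.
\]
Following \cite{Waarde,LH}, the data are \emph{informative for $\Omega$-stabilization} if one gain $K$ makes $A+B_sK$ $\Omega$-stable for all $A\in\Sigma$. This means stabilization when $\Omega=\mathbb D$ and deadbeat control when $\Omega=\{0\}$. The data are \emph{informative for LQR} if one gain is optimal for $(A,B_s,Q,R)$ for all $A\in\Sigma$.

\begin{pro}\label{p1}
With $B_s$ known, characterize the informative data and compute the corresponding gains.
\end{pro}

\begin{pro}\label{p2}
Reduce output feedback design for \eqref{plant}, with $A$, $B$ and $C$ all unknown, to Problem \ref{p1}.
\end{pro}

\section{Informativity for Stabilization with a Known Input Matrix}\label{s3}

We begin by showing that informative data determine $A_s$.

\begin{lem}\label{l:rank}
If $X_-$ has full row rank, then $\Sigma=\{A_s\}$. Otherwise $\Sigma$ is infinite, and the data are not informative for stabilization, deadbeat control or LQR.
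\end{lem}

\begin{Prf}
In the first case, every $A\in\Sigma$ equals $(X_+-B_sU_-)X_-^\dagger$. In the second, take a real $v\ne0$ with $v^TX_-=0$. Then $A_s+\alpha vv^T\in\Sigma$ for all $\alpha\in\mathbb R$. For any fixed $K$, the trace of $A_s+\alpha vv^T+B_sK$ is unbounded in $\alpha$, whereas the trace of a stable matrix has modulus less than $n$.
\end{Prf}

\begin{rem}
Perturbing $A_s$ within $\Sigma$ is the idea of \cite[Lemma 15]{Waarde} and \cite[Lemma 1]{LH}. The trace replaces their limit of spectral radii and their subsequent argument on nilpotent matrices.
\end{rem}

The next result contains \cite[Lemma 2 and Theorem 8]{LH}.

\begin{thm}\label{t:info}
The data are informative for $\Omega$-stabilization if and only if $X_-$ has full row rank and $X_+X_-^\dagger+B_sT$ is $\Omega$-stable for some $X_-^\dagger$ and some $T\in\mathbb R^{m\times n}$. In that case any right inverse can be used, and $K=U_-X_-^\dagger+T$ is a suitable gain.
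\end{thm}

\begin{Prf}
By Lemma \ref{l:rank}, informativity means that $X_-$ has full row rank and $(A_s,B_s)$ is $\Omega$-stabilizable. By \eqref{data}, every right inverse satisfies
\begin{equation}\label{sub}
X_+X_-^\dagger+B_sT=A_s+B_s(U_-X_-^\dagger+T),
\end{equation}
and $U_-X_-^\dagger+T$ ranges over all gains as $T$ varies.
\end{Prf}

The usual change of variables \cite{DePersis,Waarde} turns this test into the LMI of \cite[Theorem 7]{LH}.

\begin{thm}\label{t:lmi}
The data are informative for stabilization if and only if there are $\Theta\in\mathbb R^{N\times n}$ and $T_p\in\mathbb R^{m\times n}$ such that $X_-\Theta$ is symmetric and
\begin{equation}\label{lmi}
\begin{bmatrix}X_-\Theta&X_+\Theta+B_sT_p\\(X_+\Theta+B_sT_p)^T&X_-\Theta\end{bmatrix}\succ0.
\end{equation}
The gains that stabilize all of $\Sigma$ are exactly the matrices $K=(U_-\Theta+T_p)(X_-\Theta)^{-1}$ obtained from such solutions.
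\end{thm}

\begin{Prf}
Suppose $P=X_-\Theta\succ0$, and define $K$ as in the statement. Then $X_+\Theta+B_sT_p=(A_s+B_sK)P$. By a Schur complement, \eqref{lmi} is equivalent to
\begin{equation}\label{lyap}
P-(A_s+B_sK)P(A_s+B_sK)^T\succ0.
\end{equation}

If part: \eqref{lmi} gives $P\succ0$, so $X_-$ has full row rank and $\Sigma=\{A_s\}$. By \eqref{lyap}, $K$ stabilizes $A_s$.

Only if part: let $K$ stabilize all of $\Sigma$, and choose $P\succ0$ satisfying \eqref{lyap}. By Lemma \ref{l:rank} we may take $\Theta=X_-^\dagger P$ and $T_p=KP-U_-\Theta$. This pair solves \eqref{lmi} and returns $K$.
\end{Prf}

\section{Informativity for LQR with a Known Input Matrix}\label{s4}

Let $Z=X_+-B_sU_-=A_sX_-$. Consider the problem of maximizing $\tr P$ subject to $P\succeq0$ and
\begin{equation}\label{sdp}
\begin{bmatrix}Z^TPZ+X_-^T(Q-P)X_-&Z^TPB_s\\B_s^TPZ&R+B_s^TPB_s\end{bmatrix}\succeq0.
\end{equation}
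The following result combines \cite[Theorems 9 and 10]{LH}.

\begin{thm}\label{t:sdp}
Let $Q\succeq0$ and $R\succ0$, with $(A_s,\sqrt Q)$ detectable. The data are informative for LQR if and only if they are informative for stabilization. In that case the unique maximizer of the above problem is the Riccati solution $P^*$ of $(A_s,B_s,Q,R)$. For any right inverse, the optimal gain is $K^*=U_-X_-^\dagger+T^*$, where
\begin{equation}\label{gain}
T^*=-(R+B_s^TP^*B_s)^{-1}(B_s^TP^*X_++RU_-)X_-^\dagger.
\end{equation}
\end{thm}

\begin{Prf}
An optimal gain is stabilizing. Conversely, if the data are informative for stabilization, then $\Sigma=\{A_s\}$ and Theorem \ref{t:lq} supplies an optimal gain.

Evaluate \eqref{sdp} as a quadratic form at $\col(g,u)$ and put $x=X_-g$. Since $X_-$ is onto, \eqref{sdp} says that
\begin{multline}\label{bellman}
x^TPx\le x^TQx+u^TRu\\+(A_sx+B_su)^TP(A_sx+B_su)
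\end{multline}
for all $x$ and $u$. The matrix $P^*$ satisfies \eqref{bellman}, because the right side is then the cost of applying $u$ once and continuing optimally. For any feasible $P$, sum \eqref{bellman} along the optimal trajectory from $x_0$. That trajectory tends to zero, so $x_0^TPx_0\le x_0^TP^*x_0$. Hence $P\preceq P^*$, and $\tr P<\tr P^*$ unless $P=P^*$.

Finally, substituting $X_+X_-^\dagger=A_s+B_sU_-X_-^\dagger$ into \eqref{gain} gives $T^*=K^*-U_-X_-^\dagger$.
\end{Prf}

\begin{rem}
Summing a dissipation inequality is a classical argument \cite{Willems71}; compare also \cite[Theorem 29]{Waarde}. It removes the need for the comparison theorem of \cite{Ran}, which is invoked in \cite{LH}.
\end{rem}

\section{Output Feedback from Input and Output Data}\label{s5}

We now turn to Problem \ref{p2}. From here on, $(A,B,C)$ denotes the true plant.

\subsection{The Parameterized Observer}

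\begin{assmp}\label{a:obs}
$(A,C)$ is an observable pair.
\end{assmp}

Choose a real polynomial $\Lambda(z)=z^n+\alpha_{n-1}z^{n-1}+\cdots+\alpha_0$. By Theorem \ref{t:pbh}, we can fix an $L$ such that $A_o=A-LC$ has characteristic polynomial $\Lambda$. Let $\mathcal A$ be the companion matrix with ones on the superdiagonal and last row $[-\alpha_0\ \cdots\ -\alpha_{n-1}]$, and let $b=\col(0,\dots,0,1)\in\mathbb R^n$. The parameterized observer of \cite{Rizvi,LH} is
\begin{equation}\label{filter}
\zeta(t+1)=F\zeta(t)+B_\zeta u(t)+Hy(t),
\end{equation}
where $\zeta(t)\in\mathbb R^{n(m+p)}$ and
\[
F=I_{m+p}\otimes\mathcal A,\qquad \begin{bmatrix}B_\zeta&H\end{bmatrix}=I_{m+p}\otimes b.
\]
Here $B_\zeta$ has $m$ columns and $H$ has $p$ columns. These matrices are known, and $\chi_F=\Lambda^{m+p}$.

Let $f_i$ be the $i$th column of $[B\ \ L]$, and let $v(z)=\col(1,z,\dots,z^{n-1})$. The parameterization matrix is $M=[M_1\ \cdots\ M_{m+p}]$, where $M_i\in\mathbb R^{n\times n}$ is defined by
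\begin{equation}\label{defM}
M_iv(z)=\operatorname{adj}(zI-A_o)f_i.
\end{equation}
The matrices $L$ and $M$ are unknown and appear only in the analysis. The following identities are imported in \cite{LH} from earlier work; we include a direct proof.

\begin{lem}\label{l:M}
$MF=A_oM$, $MB_\zeta=B$ and $MH=L$.
\end{lem}

\begin{Prf}
See the Appendix.
\end{Prf}

Put $A_\zeta=F+HCM$. The \emph{ancillary system} is
\begin{equation}\label{anc}
\xi(t+1)=A_\zeta\xi(t)+B_\zeta u(t).
\end{equation}
Let $e=M\zeta-x$. By Lemma \ref{l:M} and $y=CM\zeta-Ce$, the plant and the observer satisfy, for every input,
\begin{equation}\label{err}
\begin{aligned}
e(t+1)&=A_oe(t),\\
\zeta(t+1)&=A_\zeta\zeta(t)+B_\zeta u(t)-HCe(t).
\end{aligned}
\end{equation}

\subsection{Stabilization and Deadbeat Control}

The output feedback controller consists of \eqref{filter} and $u=K_\zeta\zeta$. The key step is to analyze the more general input $u=Kx+K_\zeta\zeta$, even though it cannot be implemented. With this input, $\col(x,\zeta)$ has the state matrix
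\[
W(K,K_\zeta)=\begin{bmatrix}A+BK&BK_\zeta\\HC+B_\zeta K&F+B_\zeta K_\zeta\end{bmatrix}.
\]
In particular, $W(0,K_\zeta)$ is the closed-loop matrix under output feedback.

\begin{lem}\label{l:key}
Under Assumption \ref{a:obs}, for all $K$ and $K_\zeta$,
\begin{align}
\chi_{W(0,K_\zeta)}&=\Lambda\,\chi_{A_\zeta+B_\zeta K_\zeta},\label{id1}\\
\chi_{A_\zeta+B_\zeta KM}&=\Lambda^{m+p-1}\chi_{A+BK}.\label{id2}
\end{align}
\end{lem}

\begin{Prf}
Since $u=(KM+K_\zeta)\zeta-Ke$, \eqref{err} shows that in the coordinates $\col(e,\zeta)$ the matrix $W(K,K_\zeta)$ becomes
\[
\begin{bmatrix}A_o&0\\-HC-B_\zeta K&A_\zeta+B_\zeta(KM+K_\zeta)\end{bmatrix}.
\]
Setting $K=0$ gives \eqref{id1}. Now set $K_\zeta=0$. The matrix $W(K,0)$ is itself block triangular, so $\chi_{A+BK}\,\chi_F=\Lambda\,\chi_{A_\zeta+B_\zeta KM}$. As $\chi_F=\Lambda^{m+p}$, this is \eqref{id2}.
\end{Prf}

The reduction can now be read off.

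\begin{thm}\label{t:main}
Let Assumption \ref{a:obs} hold, and let the roots of $\Lambda$ lie in $\Omega$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The plant $(A,B)$ is $\Omega$-stabilizable.
\item[(ii)] The ancillary pair $(A_\zeta,B_\zeta)$ is $\Omega$-stabilizable.
\item[(iii)] For some $K_\zeta$, the closed-loop matrix $W(0,K_\zeta)$ is $\Omega$-stable.
\end{itemize}
The same gains $K_\zeta$ serve in (ii) and (iii), and $KM$ is such a gain if and only if $A+BK$ is $\Omega$-stable. Moreover, (iii) implies (i) for every choice of $\Lambda$.
\end{thm}

\begin{Prf}
Identity \eqref{id2} shows that (i) implies (ii), and \eqref{id1} shows that (ii) and (iii) are equivalent. The two identities also give the claims about the gains. Assume (iii), and let $w\ne0$ satisfy $wA=\lambda w$ and $wB=0$. Then $[w\ \ 0]\,W(0,K_\zeta)=\lambda[w\ \ 0]$, so $\lambda\in\Omega$. Theorem \ref{t:pbh} gives (i).
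\end{Prf}

Taking $\Omega=\mathbb D$ gives \cite[Lemma 3 and Theorem 11]{LH}. Taking $\Omega=\{0\}$ and $\Lambda=z^n$ gives \cite[Theorem 12]{LH}.

\begin{rem}
The error coordinates are those of the separation principle. They are applied to the output feedback loop in both \cite{LH} and \cite{Bosso}, so \eqref{id1} is already implicit there. Reading one matrix as block triangular in two ways is the classical device for comparing the spectra of $XY$ and $YX$ \cite{Horn}. Our observation is that applying it to $W(K,0)$ gives \eqref{id2}, which makes the separate stabilizability arguments unnecessary. Table \ref{tab} compares the proofs.
\end{rem}

\begin{table*}
\caption{Proofs That the Ancillary System Inherits Stabilizability (Observable Plant)}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|l|}\hline
Reference&Time&Pair $(A,B)$&Full row rank of $M$&Argument\\\hline
\cite{Bosso}&continuous&controllable&proved and used&Kalman decomposition, then location of the unobservable modes\\\hline
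\cite{Chen}&continuous&stabilizable&built into a different filter&completion of $M$ to a change of coordinates\\\hline
\cite{LH}&discrete&stabilizable&not used&two cascade estimates, with a separate deadbeat proof\\\hline
This paper&discrete&stabilizable&not used&diagonal blocks of $W(K,0)$, which also cover deadbeat control\\\hline
\end{tabular}
\end{table*}

The next example shows that the hypotheses do not imply that $M$ has full row rank.

\begin{Example}
Let $A=\operatorname{diag}(2,0)$, $B=\col(1,0)$, $C=[1\ \ 1]$ and $\Lambda=z^2$. The plant is observable, $L=\col(2,0)$, and
\[
M=\begin{bmatrix}0&1&0&2\\0&0&0&0\end{bmatrix}.
\]
Thus $M$ cannot be completed to a change of coordinates. Nevertheless, $K=[-2\ \ 0]$ gives $A+BK=0$. By Lemma \ref{l:key}, $K_\zeta=KM=[0\ \ {-2}\ \ 0\ \ {-4}]$ is a deadbeat output feedback gain.
\end{Example}

\subsection{The LQR Problems of the Plant and the Ancillary System}

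Given $Q_y\succ0$ and $R\succ0$, assign the weights $(Q,R)$ to \eqref{plant} and $(Q_\zeta,R)$ to \eqref{anc}, where
\begin{equation}\label{weights}
Q=C^TQ_yC,\qquad Q_\zeta=M^TQM.
\end{equation}
The following result contains \cite[Lemma 6 and Theorem 15]{LH}.

\begin{thm}\label{t:lqr}
Let Assumption \ref{a:obs} hold, and let the roots of $\Lambda$ lie in $\mathbb D$. Then $(A_\zeta,\sqrt{Q_\zeta})$ is detectable. Suppose also that $(A,B)$ is stabilizable. Then the Riccati equations of the plant and of the ancillary system have unique positive semidefinite solutions $P^*\succ0$ and $P_\zeta^*$, and these solutions and the optimal gains satisfy
\begin{equation}\label{pull}
P_\zeta^*=M^TP^*M,\qquad K_\zeta^*=K^*M.
\end{equation}
The output feedback $u=K_\zeta^*\zeta$ is stabilizing, and $u(t)-K^*x(t)=K^*A_o^te(0)$ decays exponentially.
\end{thm}

\begin{Prf}
Suppose $A_\zeta q=\lambda q$ and $Q_\zeta q=0$ with $q\ne0$. Then $CMq=0$, so $Fq=\lambda q$ and $|\lambda|<1$. This proves detectability. The pair $(A,\sqrt Q)$ is observable, and $(A_\zeta,B_\zeta)$ is stabilizable by Theorem \ref{t:main}. Hence Theorem \ref{t:lq} applies to both systems.

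Lemma \ref{l:M} gives $MA_\zeta=AM$ and $MB_\zeta=B$. So if an input produces the trajectory $\xi$ of \eqref{anc} from $\xi_0$, it produces the trajectory $M\xi$ of \eqref{plant} from $M\xi_0$. By \eqref{weights}, the two costs are equal. The two problems therefore have the same minimum and the same unique minimizing input. Equating the minima, and the minimizing inputs at $t=0$, for every $\xi_0$ gives \eqref{pull}. The last assertion follows from Theorem \ref{t:main} and \eqref{err}.
\end{Prf}

\begin{rem}
Formula \eqref{pull} has continuous-time counterparts in \cite{LLH}, \cite[Lemma 1]{Li} and \cite[Theorem 3.11]{Chen}. In \cite{LH,Li,Chen} it is verified by substitution into the Riccati equation. The eigenvector test used above for detectability also appears in \cite[Lemma 2]{Bosso}.
\end{rem}

\subsection{Informativity and Design for the Ancillary System}

Arrange samples of $\zeta(t)$, $\zeta(t+1)$, $u(t)$ and $y(t)$ as the columns of $\bar X_-$, $\bar X_+$, $\bar U_-$ and $\bar Y_-$. In \cite{LH}, the samples are taken after a waiting time, and the relations
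\begin{equation}\label{iodata}
\bar X_+=A_\zeta\bar X_-+B_\zeta\bar U_-,\qquad \bar Y_-=CM\bar X_-
\end{equation}
are treated as exact. By \eqref{err}, this is the following assumption.

\begin{assmp}\label{a:exact}
$Ce(t)=0$ at every sampling time $t$.
\end{assmp}

The next theorem covers \cite[Lemmas 4, 5 and Theorems 13, 14, 16, 17]{LH}.

\begin{thm}\label{t:io}
Let Assumptions \ref{a:obs} and \ref{a:exact} hold, and let the roots of $\Lambda$ lie in $\mathbb D$. Then Lemma \ref{l:rank} and Theorems \ref{t:info}--\ref{t:sdp} hold with $(A_s,B_s,X_\pm,U_-)$ replaced by $(A_\zeta,B_\zeta,\bar X_\pm,\bar U_-)$. Moreover:
\begin{itemize}
\item[1)] If the roots of $\Lambda$ lie in $\Omega$, every $\Omega$-stabilizing gain $K_\zeta$ obtained in this way makes $W(0,K_\zeta)$ $\Omega$-stable.
\item[2)] Suppose the data are informative for LQR with the weights $(Q_\zeta,R)$ of \eqref{weights}. Then the weight term in \eqref{sdp} is the known matrix $\bar Y_-^TQ_y\bar Y_-$, the unique maximizer is $M^TP^*M$, and the gain given by Theorem \ref{t:sdp} is $K^*M$.
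\end{itemize}
\end{thm}

\begin{Prf}
The first relation in \eqref{iodata} is \eqref{data} for the ancillary system, whose input matrix is known. This proves the first assertion, and 1) follows from \eqref{id1}. In 2), informativity makes $(A_\zeta,B_\zeta)$ stabilizable, so $(A,B)$ is stabilizable by Theorem \ref{t:main}. Now apply Theorems \ref{t:lqr} and \ref{t:sdp}, noting that $\bar X_-^TQ_\zeta\bar X_-=\bar Y_-^TQ_y\bar Y_-$ by \eqref{iodata}.
\end{Prf}

\begin{rem}\label{rem:data}
If $\Lambda=z^n$, then Assumption \ref{a:exact} holds for all $t\ge n$. For other $\Lambda$, waiting in general only makes $Ce(t)$ small. Exactness can be restored by replacing each signal $s$ with
\[
s(t+n)+\alpha_{n-1}s(t+n-1)+\cdots+\alpha_0s(t).
\]
The new signals again form a trajectory of \eqref{plant} and \eqref{filter}, and their error is $\Lambda(A_o)e(t)=0$ by the Cayley--Hamilton theorem. A related property of the transient is used in \cite[Lemma 4]{Bosso}.

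In both cases, each column of $\bar X_-$ lists $n$ consecutive inputs and outputs of the plant. It is therefore a linear function of one state and $n$ inputs, so $\operatorname{rank}\bar X_-\le n(m+1)$. Such data can have full row rank only if $p=1$. This known obstruction \cite{Alsalti} concerns the informativity condition of \cite{LH} itself. The equivalences above remain true, and Theorems \ref{t:main} and \ref{t:lqr} involve no data and hold for every $p$.
\end{rem}

\section{Conclusion and Future Work}\label{s6}

We have given a short proof of the reduction of \cite{LH} for observable discrete-time plants. One change of coordinates, evaluated at two choices of gains, yields the stabilization and deadbeat results, and the LQR result follows because the two costs coincide. For exact data, a trace bound reduces the informativity results to standard model-based facts. It would be useful to find similarly short treatments of noisy data and of the rank-deficient data produced by multi-output plants.

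\section{Appendix}

\subsection{Proof of Lemma \ref{l:M}}

\begin{Prf}
The companion form of $\mathcal A$ and the definition \eqref{defM} give
\[
(zI-\mathcal A)v(z)=\Lambda(z)b,\qquad (zI-A_o)M_iv(z)=\Lambda(z)f_i.
\]
Subtracting $M_i$ times the first identity from the second gives
\[
(M_i\mathcal A-A_oM_i)v(z)=\Lambda(z)(f_i-M_ib).
\]
The left side has degree less than $n$, while $\Lambda$ has degree $n$. Hence both sides vanish, so $M_ib=f_i$ and $M_i\mathcal A=A_oM_i$. Collecting these equations for $i=1,\dots,m+p$ proves the lemma.
\end{Prf}

\end{document}
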